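# A Log-Density Threshold for Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subspace recovery is the problem of finding a $d$-dimensional subspace of $\mathbb R^n$ that contains $M$ out of $N$ given points. Hardt and Moitra solved it in polynomial time for data in general position when $M/N>d/n$, and raised the question of how efficiency, robustness and sample size trade off. We determine this trade-off for well-conditioned data. With $N=n^b$ points, for any constant $b>1$, we recover the subspace in polynomial time from $d^{\,b+\varepsilon}$ inliers. For $d=n^\gamma\le\sqrt n$, we show that $d^{\,b-\varepsilon}$ inliers do not suffice unless the planted dense subhypergraph conjecture fails. The threshold is therefore $\log_d M=\log_n N$. With no conditioning assumption, we reach the same threshold at every integer and half-integer $b$, and we improve on $d/n$ as soon as $N\ge n^{1+\varepsilon}$. None of our algorithms assumes randomness in the data.

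## 1 INTRODUCTION

In many problems of computer vision and statistics, part of a data set lies on a low-dimensional subspace and the rest is unrelated to it. Examples include estimating camera geometry from mostly wrong feature matches, and principal component analysis of contaminated samples [8, 13]. The points on the subspace are called *inliers* and the others *outliers*. Robust subspace recovery asks for the subspace.

Under general position, $d+1$ inliers already identify the subspace, so the difficulty is computational. Hardt and Moitra [11] gave a polynomial-time algorithm for inlier fractions above $d/n$. They also showed that going lower is hard under the Small Set Expansion hypothesis, using instances that are not in general position. More broadly, they asked whether an estimator can be efficient, robust and sample efficient at once.

Their threshold does not depend on the sample size, but in a smoothed model more data are known to help. If every point is randomly perturbed, about $n^t$ points allow an inlier fraction of about $(d/n)^t$ for each integer $t$ [5]. That method needs on the order of $d^2$ inliers before it gains anything, and it comes with no matching lower bound. How much robustness a given sample size buys has remained open.

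In this paper we show that the relevant comparison is between $\log M/\log d$ and $\log N/\log n$.

- For well-conditioned data and $N\ge n^b$, an inlier fraction of about $(d/n)^b$ suffices, for every $b>1$ (Theorem 3.1).
- Under general position alone, the same holds for $b=\frac32,2,\frac52,\dots$. Moreover, for every $b>1$ an inlier fraction $(d/n)^{1+c}$ suffices, up to a factor $1+\varepsilon$, with $c=c(b)>0$ (Theorem 3.2).
- For $d=n^\gamma\le\sqrt n$, the exponent in Theorem 3.1 is optimal under the planted dense subhypergraph conjecture (Theorem 3.3).

For example, take $d=\sqrt n$ and $N=n^{3/2}$. The methods of [11] and [5] need on the order of $n$ inliers. We need $n^{3/4+\varepsilon}$, assuming only general position.

### 1.1 Problem setup and notations

The input consists of nonzero rational vectors $x_1,\dots,x_N\in\mathbb R^n$ with $N\ge n$, scaled so that $\|x_i\|\le1$. We identify a point with its index. The unknown subspace $S$ has dimension $1\le d<n$ and is spanned by the inliers $I=\{i:x_i\in S\}$. We write $\Pi$ for the orthogonal projection onto $S$, and
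$$M=|I|,\qquad \alpha=M/N,\qquad \delta=d/n.$$

A *circuit* is a minimal linearly dependent set of points. It is *short* if it has at most $n$ points.

**Assumption 1.1 (Outliers in general position).** Every short circuit consists of inliers.

**Assumption 1.2 (Inliers in general position).** Any $d$ inliers are linearly independent.

When there are at least $n-d$ outliers, the two assumptions together are equivalent to the condition of [11]: a set of $n$ points is independent if and only if it has at most $d$ inliers.

Our algorithms are randomized and do not need to know $d$. *Polynomial time* refers to the bit length of the input, with an exponent that may depend on the parameters declared fixed.

## 2 RELATED WORK

Table 1 lists the polynomial-time guarantees closest to ours.

*Table 1: Guarantees for exact recovery, suppressing an arbitrarily small $\varepsilon$. Here $t,j\ge1$ are integers and $\kappa$ is the condition number of Section 3.1. Rows marked (\*) are from this paper.*

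| Method | Data | Sample size | Inlier fraction |
|---|---|---|---|
| Dependency search [11] | general position | above $n$ | $\delta$ |
| Tyler's estimator [16, 26] | general position | above $n$ | $\delta$ |
| Tensor lifting [5] | smoothed | $n^t$ | about $\delta^t$ |
| Theorem 3.1 (\*) | Assumption 1.1 | $n^b$, any $b>1$ | $\kappa^2\delta^b$ |
| Theorem 3.2 (\*) | general position | $n^{t+1/j}$ | $\delta^{\,t+2^{1-j}}$ |

Other methods pass below $d/n$ at a different price. RANSAC [8] takes time exponential in $d$; see [12] for noise-tolerant results when $d$ is small. The guarantees in [14, 18] compare a "permeance" statistic of the inliers with an "alignment" statistic of the outliers, and those of [18] allow very few inliers when the outliers are nearly symmetric. The subspace-constrained Tyler estimator needs a good initialization [15]. List-decoding algorithms allow arbitrary outliers but make distributional assumptions on the inliers [2, 20].

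The log-density threshold was discovered by Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [4] for dense subgraphs, and was extended to hypergraphs in [6, 7]. The order of the steps in Algorithm 1 is their "caterpillar" schedule. In a graph, those steps take and intersect vertex neighborhoods. An arbitrary point set has no vertices, so we need linear-algebraic steps with the same effect.

Several of our tools are known. We use radial isotropic position [3, 9] and its version for subspaces [10], computed by an iteration going back to Tyler [23]. Alternating this normalization with restriction to a guessed region appears in work on learning halfspaces [1]. Points are selected by correlation in [21], and by projection onto the span of earlier points in [19]. Merging fragments of a cluster by the affinity of their spans is analyzed in [25], for fragments that are pure and span their subspace. Our fragments may consist mostly of outliers and span only a small part of $S$.

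## 3 RECOVERY AT THE LOG-DENSITY THRESHOLD

As in [11], our algorithms search for a short circuit. We first treat well-conditioned data, then remove the conditioning assumption, and finally prove the lower bound.

Set $\eta=1/n$. We use four subroutines, which are analyzed in Appendix A.

- **Test.** Given at most $n$ points, check whether they are independent. If not, stop the whole algorithm and return a circuit among them.
- **Sample$(w)$.** Given weights $w_i\in[0,1]$, return a random set of at most $\lceil\sum_iw_i\rceil$ indices that contains each $i$ with probability $w_i$.
- **Scale.** The input is a family of subspaces split into $B$ batches, where the sum of the subspaces in each batch is direct. Return an inner product in which their orthogonal projections satisfy $\sum_iP_i\preceq(1+\eta)B\cdot\mathrm{Id}$.
- **Thin$(T;k,B)$**, for $k\le n$ and $|T|\le kB$. Split $T$ into $B$ batches of at most $k$ points and Test each batch. Scale the lines spanned by the points. Choose an *anchor* $i_0\in T$ uniformly, and return Sample$(w)$ with $w_i=\operatorname{tr}(P_{i_0}P_i)/(1+\eta)$ for $i\in T$. If $T$ is empty, return it.

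With $k$ close to $n$, Thin divides the bound on the number of points by about $n$. For a good anchor, it divides the number of inliers by only about $d$.

### 3.1 The well-conditioned case

**Definition 3.1.** Let $\lambda$ be the largest number, and $\Lambda$ the smallest, such that
$$\sum_{i\in I}x_ix_i^\top\succeq\lambda\Pi,\qquad \sum_{i=1}^Nx_ix_i^\top\preceq\Lambda\cdot\mathrm{Id}.$$
The *condition number* of the instance is $\kappa=\max\{M/(d\lambda),\ n\Lambda/N\}\ge1$.

If the points are unit vectors, the inliers are isotropic in $S$ and the whole set is isotropic in $\mathbb R^n$, then $\kappa=1$. Only two second-moment matrices enter the definition. The data may be heavy-tailed or tightly clustered, and small subsets may be arbitrarily ill-conditioned.

Algorithm 1 alternates Thin with a growing step. For $u=p/q$, growing multiplies the size bound by about $n^u$ and the number of inliers by more than $d^u$. After $q$ growing steps and $p$ thinning steps, the size bound is back where it started while the number of inliers has increased. Starting from a single inlier, this is impossible unless some Test has found a circuit.

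> **Algorithm 1: Growing and thinning**
>
> 1. **Input:** the points and positive integers $p,q$. Let $u=p/q$ and $L=\lfloor n^{1/q}\rfloor$. Compute a rational $\Lambda_*$ between $\max\{\Lambda,n^u\}$ and $1+\eta$ times that value.
> 2. **Initialization:** let $T$ consist of one uniformly random point, and set $e=0$.
> 3. Repeat $q$ times:
>    - **Grow.** Test $T$. Let $P$ be the projection onto $\operatorname{span}T$ in the standard inner product. Replace $T$ by Sample$(w)$, where $w_i=L^p\|Px_i\|^2/\Lambda_*$ for all $i\le N$. Add $p$ to $e$.
>    - **Thin.** While $e\ge q$, replace $T$ by Thin$(T;L^q,L^{e-q})$ and subtract $q$ from $e$.
> 4. **Output:** report failure if no Test has returned a circuit.

**Theorem 3.1.** Fix a rational $u>0$ and $\varepsilon>0$. Suppose Assumption 1.1 holds and
$$\lambda\ \ge\ (1+\varepsilon)\,\delta^u\max\{\Lambda,n^u\}. \tag{3.1}$$
Then $S$ can be recovered in polynomial time with probability at least $1-2^{-N}$. In particular, with $b=1+u$, it suffices that
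$$N\ge n^b\qquad\text{and}\qquad\alpha\ge(1+\varepsilon)\,\kappa^2\,(d/n)^b. \tag{3.2}$$

The proof is in Appendix B.

**Remark 1.** Let $d=\Theta(n^\gamma)$ with $0<\gamma<1$, let $N=\Theta(n^b)$ with $b>1$ real, and let $\kappa=n^{o(1)}$. Applying (3.2) with a rational exponent just below $b$ shows that $M\ge d^{\,b+\varepsilon}$ inliers suffice for large $n$.

**Remark 2.** Assumption 1.2 is not needed. Assumption 1.1 is used only to conclude that the circuits we find consist of inliers.

### 3.2 The general case

Without a bound on $\kappa$, growing can fail. The inliers in $T$ may span directions of $S$ along which the other inliers have almost no length.

Algorithm 2 avoids this by comparing spans with spans. Every point $i$ is the *root* of a small set $T_i$, called its *fragment*. The new fragment of $i$ is drawn from the roots whose old fragments have high affinity with that of $i$. This comparison is symmetric, so Cauchy–Schwarz bounds the total affinity among the inliers from below in every inner product.

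**Definition 3.2.** Let $k=L^j$ and let $X$ be a set of at most $kL$ points. The roots are the points of $X$, padded with dummies to exactly $kL$. For $0\le\ell<j$, a *level-$\ell$ system* consists of:

- a fragment $T_i\subseteq X$ of at most $L^\ell$ points for each root $i$, empty for dummies;
- a partition of the roots into $L^{\ell+1}$ batches of $k/L^\ell$ roots, such that the fragments within each batch are pairwise disjoint.

To *normalize* a system, Test the union of the fragments in each batch, and then Scale the spans of the fragments. We write $P_i$ for the resulting projection onto $\operatorname{span}T_i$.

> **Algorithm 2: Merging fragments**
>
> 1. **Input:** the points and positive integers $t,j,s$. Let $L=\lfloor n^{1/j}\rfloor$ and $k=L^j$.
> 2. **Reduction:** let $X=\text{Sample}(w)$ with all $w_i=n^{t-1}kL/N$. For $h=t-2,\dots,0$, replace $X$ by Thin$(X;n,n^hkL)$.
> 3. **Initialization:** form a level-0 system with $T_i=\{i\}$ for $i\in X$.
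> 4. **Merging:** for $\ell=0,\dots,j-2$:
>    - Normalize, and set $w_{ii'}=\operatorname{tr}(P_iP_{i'})/((1+\eta)L^\ell)$.
>    - Independently for each root $i$, replace $T_i$ by Sample$((w_{ii'})_{i'})$.
>    - Split the roots uniformly at random into $L^{\ell+2}$ equal batches. Whenever a point lies in two or more fragments of a batch, delete it from the fragments of that batch.
> 5. **Selection:** normalize. Choose uniformly an integer $0\le h<s$, roots $i_1,\dots,i_h$, and a vector $f$ from an orthogonal basis. Let $v=P_{i_h}\cdots P_{i_1}f$. If $v\ne0$, Test the set Sample$(w)$ with $w_i=\|P_iv\|^2/((1+\eta)\|v\|^2)$. This step uses the scaled inner product.
> 6. **Output:** report failure if no Test has returned a circuit.

**Theorem 3.2.** Fix integers $t,j\ge1$ and $\varepsilon\in(0,1)$, and let $a=t+2^{1-j}-\varepsilon$. Suppose Assumptions 1.1 and 1.2 hold, and
$$N\ge n^{t+1/j},\qquad M\ge(1+\varepsilon)(d/n)^{a}N. \tag{3.3}$$
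Then $S$ can be recovered in polynomial time with probability at least $1-2^{-N}$.

The proof is in Appendix C.

**Remark 3.** For $j=1$ and $j=2$ we have $2^{1-j}=1/j$, so the log-density threshold is reached at every integer and half-integer exponent above 1. Taking $t=1$ and $j$ large improves on $d/n$ with $n^{1+1/j}$ points, for every fixed ratio $d/n<1$. For instance, when $d=n/2$, a sample of $n^{3/2}$ points lowers the required inlier fraction from $1/2$ to $0.36$.

**Remark 4.** Let $D$ be the largest number such that every subspace $S_0\subsetneq S$ misses at least $D(d-\dim S_0)$ inliers. Assumption 1.2 gives $D=M/d$. In general $D\ge\lambda$, as one sees by taking the trace of $\sum_{i\in I}x_ix_i^\top$ on $S\cap S_0^\perp$. If $\delta\le1-1/a$, then Theorem 3.2 holds without Assumption 1.2, with $dD$ in place of $M$. This is also proved in Appendix C.

### 3.3 Discussion on the threshold

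We now show that the exponent in Theorem 3.1 cannot be improved, assuming the following conjecture.

**Conjecture 3.1 (Planted dense subhypergraph).** Fix $\gamma_0\in(0,\frac12)$, reals $1<a<b_0$ and an integer $r>2b_0$. Let $d=\lfloor m^{\gamma_0}\rfloor$. No randomized polynomial-time test distinguishes the following $r$-uniform hypergraphs on $m$ vertices with error probability $o(1)$.

- *Null:* each edge is present independently with probability $m^{b_0-r}$.
- *Planted:* the same, except that edges inside a uniformly random set $K$ of $d$ vertices have probability $d^{\,a-r}$.

This is the randomly planted form of the Hypergraph Dense versus Random conjecture of [6], whose original form allows an adversarial dense instance. Dhawan, Mao and Wein [7] proved the corresponding lower bound for low-degree polynomial tests.

**Theorem 3.3.** Assume Conjecture 3.1, and fix $\gamma\in(0,\frac12]$ and $1<a<b$. No randomized polynomial-time algorithm recovers $S$ with probability $2/3$ on all instances that satisfy Assumption 1.1 and
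$$d=\Theta(n^\gamma),\qquad N=\Theta(n^b),\qquad M=\Theta(d^a),\qquad\kappa=O(1).$$
The implied constants depend only on $\gamma,a,b$.

*Proof.* As in the reduction of [11], we turn edges into sparse vectors. Choose $\zeta\in(0,\frac12)$ with $b_0:=(1-\zeta)b>a$, and an integer $r\ge(b_0+2)/\zeta$. Set $\gamma_0=(1-\zeta)\gamma$ and $n=\lfloor m^{1-\zeta}\rfloor$.

Let $\Gamma$ be the set of multiples of $4^{-m^r}$ in $[-1,1]$. For each edge $E$, let $y_E\in\mathbb R^m$ be supported on $E$, with independent entries uniform in $\Gamma$. Let $G\in\mathbb R^{n\times m}$ also have independent entries uniform in $\Gamma$. The points are
$$x_E=c\,Gy_E/\lceil\sqrt n\rceil$$
for a small rational constant $c>0$. Put $K=\emptyset$ in the null case. Each claim below holds with probability $1-o(1)$.

*General position.* Call an edge *outer* if it is not contained in $K$. Suppose $h\le n$ outer edges cover fewer than $h$ vertices outside $K$. Then they all lie in $K\cup V$ for some set $V$ of $h$ vertices. Since $d+h\le2n$, this has probability at most
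$$m^h\big((2n)^rm^{b_0-r}\big)^h\le\big(2^rm^{1+b_0-\zeta r}\big)^h\le(2^r/m)^h.$$
The sum over $h\ge1$ is $o(1)$. By Hall's theorem, any set of at most $n$ outer edges therefore has distinct representatives outside $K$.

The minor of the vectors $y_E$ on these representatives is a nonzero polynomial of degree at most $n$ in their entries. Apply the Schwartz–Zippel lemma and a union bound over the at most $2^{m^r}$ sets of edges. It follows that any set of at most $n$ outer vectors $y_E$ is independent modulo $\mathbb R^K$. By the same lemma, $G$ preserves the independence of every independent set of at most $n$ vectors $y_E$. Hence every short circuit of the $x_E$ consists of edges inside $K$. In the null case there is no short circuit.

*Conditioning in the planted case.* By Chernoff bounds, there are $\Theta(m^{b_0})=\Theta(n^b)$ edges, of which $\Theta(d^a)$ lie inside $K$, and all degrees are $O(m^{b_0-1})$. Each $y_Ey_E^\top$ is at most $r$ times the coordinate projection onto $E$, so
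$$\sum_Ey_Ey_E^\top\preceq O(m^{b_0-1})\,\mathrm{Id}.$$
The sum over $E\subseteq K$ has expectation $\Theta(d^{a-1})$ times the identity of $\mathbb R^K$. By Lemma D.1, its least eigenvalue on $\mathbb R^K$ is $\Omega(d^{a-1})$.

Lemma D.2 gives $\|G\|=O(\sqrt m)$ and $\|Gy_E\|=O(\sqrt n)$ for all $E$, so $\|x_E\|\le1$ when $c$ is small. Since $d=o(n)$, it also gives $\|Gy\|=\Omega(\sqrt n)\|y\|$ for all $y\in\mathbb R^K$.

Thus the edges inside $K$ span the $d$-dimensional space $S=G\mathbb R^K$. An outer edge together with a basis of inner edges is independent, so the outer edges are exactly the outliers. We obtain $M=\Theta(d^a)$,
$$\lambda=\Omega(d^{a-1})=\Omega(M/d),\qquad\Lambda=O(m^{b_0}/n)=O(N/n).$$

*The test.* Run the supposed algorithm $m$ times, cutting it off at its time bound. Answer "planted" if some output is a $d$-dimensional subspace containing more than $d$ points. This happens in the planted case. It cannot happen in the null case, where any $d+1\le n$ points are independent. ∎

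**Remark 5.** Remark 1 and Theorem 3.3 locate the threshold at $a=b$. The hard instances have $dD=\Theta(M)$, so the version of Theorem 3.2 in Remark 4 is also optimal for $j\le2$ in this range of $d$. They are not guaranteed to satisfy Assumption 1.2, and we claim no lower bound under that additional promise.

## 4 CONCLUSION

For well-conditioned data with outliers in general position, polynomial-time subspace recovery is possible down to $\log_dM=\log_nN$. For $d=n^\gamma\le\sqrt n$ this is optimal under the planted dense subhypergraph conjecture. Under general position alone, every sample size $n^{1+\varepsilon}$ allows an inlier fraction below $d/n$.

Three gaps remain. Without conditioning, $n^{1+1/j}$ points gain only $2^{1-j}$ in the exponent, against $1/j$ with conditioning, and we do not know whether this loss is necessary for $j\ge3$. The lower bound does not cover $d>\sqrt n$. Finally, our inliers lie exactly on the subspace, and a version with noise would have to control how much Scale amplifies it.

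## A PROOFS FOR THE SUBROUTINES

In Appendices A–C, the lemmas need only that $N$ is an upper bound on both $n$ and the number of points. We write $A\gtrsim B$ for $A\ge(1-o(1))B$, where the $o(1)$ term depends only on $n$ and the fixed parameters, and vanishes as $n\to\infty$.

We say that a step *achieves* a bound if, conditionally on its input, with probability at least $N^{-O(1)}$ it either returns a short circuit or meets the bound. A constant number of steps then achieve their bounds jointly.

If $0\le Z\le Z_{\max}$ and $\mathbb EZ\ge\mu$, then
$$\Pr[Z\ge(1-\eta)\mu]\ge\eta\mu/Z_{\max}. \tag{A.1}$$
In every use below, $\mu\ge N^{-O(1)}$ and $Z_{\max}\le N^2$. A lower bound on an expectation is therefore achieved up to a factor $1-\eta$.

We begin with three propositions.

**Proposition A.1 (Systematic sampling [17]).** Sample$(w)$ can be implemented in polynomial time.

*Proof.* Lay consecutive half-open intervals of lengths $w_i$ on the line, starting at 0. Draw $\tau$ uniformly from $[0,1)$ and return the indices whose intervals meet $\tau+\mathbb Z$. For rational weights it suffices to draw $\tau$ from the grid given by a common denominator. ∎

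**Proposition A.2.** Scale can be implemented in polynomial time.

This is a case of operator scaling [10]. We include a proof.

*Proof.* Add a complementary subspace to each batch, so that every batch is a direct sum decomposition of $\mathbb R^n$. This only increases $\sum_iP_i$. Let $X_i$ be a basis matrix of the $i$th subspace, and let $Y_\beta$ be the invertible matrix formed by the $X_i$ of batch $\beta$. For the inner product given by $H\succ0$, define
$$F(H)=\frac1B\sum_\beta\Big[\sum_{i\in\beta}\log\det(X_i^\top HX_i)-\log\det(Y_\beta^\top HY_\beta)\Big].$$
Fischer's determinant inequality gives $F\ge0$. The initial value $F_0=F(\mathrm{Id})$ is polynomially bounded in the input length.

Let $Q=\frac1B\sum_iP_i$, with projections taken in the inner product $H$. Then $Q$ is positive definite in that inner product and has trace $n$. If $Q\preceq(1+\eta)\mathrm{Id}$, stop. Otherwise set $H'=HQ^{-1}$.

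Work in $H$-orthonormal coordinates, and let $O_i$ be an orthonormal basis of the $i$th subspace. Using $\log\det A\le\operatorname{tr}(A-\mathrm{Id})$,
$$
\begin{aligned}
F(H')-F(H)&=\frac1B\sum_i\log\det(O_i^\top Q^{-1}O_i)+\log\det Q\\
&\le\operatorname{tr}(QQ^{-1})-n+\log\det Q=\log\det Q.
\end{aligned}
$$
The eigenvalues $\nu_1,\dots,\nu_n$ of $Q$ sum to $n$, and one of them exceeds $1+\eta$. Hence
$$\log\det Q=-\sum_h(\nu_h-1-\log\nu_h)\le-\eta^2/4.$$

Round $H'$ to a rational matrix within a factor $1\pm\eta^2/(32n)$ in the semidefinite order. This changes $F$ by at most $\eta^2/8$, so there are at most $8F_0/\eta^2$ updates.

Finally, $\log\det Q\ge F(H')-F(H)\ge-F_0$, so every $\nu_h$ lies in $[e^{-F_0}n^{-n},n]$. The logarithms of the extreme eigenvalues of $H$ thus stay polynomially bounded, and polynomially many bits suffice for the rounding. ∎

**Proposition A.3.** In any inner product, let $\Pi$ and $P_i$ be the orthogonal projections onto $S$ and onto subspaces $U_i$. Then
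$$\operatorname{tr}(\Pi P_i)\ge\operatorname{tr}\big((\Pi P_i)^2\big)\ge\dim(U_i\cap S),$$
$$\sum_{i,i'}\operatorname{tr}(P_iP_{i'})\ge\frac1d\Big(\sum_i\dim(U_i\cap S)\Big)^2.$$

*Proof.* The operator $\Pi P_i\Pi$ has eigenvalues in $[0,1]$ and fixes $U_i\cap S$, which gives the first line. For the second, let $A=\sum_iP_i$. By Cauchy–Schwarz, $\operatorname{tr}(\Pi A)^2\le d\operatorname{tr}(A^2)$. ∎

**Lemma A.1.** Thin$(T;k,B)$ returns a short circuit or a set $T'$ of at most $B$ points. If $T$ contains an inlier, it achieves $|T'\cap I|\gtrsim|T\cap I|/d$.

*Proof.* Suppose every batch is independent. Then Scale applies, and $\sum_iw_i\le B\operatorname{tr}P_{i_0}=B$.

By Proposition A.3, the sum of $\operatorname{tr}(P_{i_0}P_i)$ over $i_0,i\in T\cap I$ is at least $|T\cap I|^2/d$. Some anchor therefore satisfies
$$\sum_{i\in T\cap I}w_i\ge\frac{|T\cap I|}{(1+\eta)d}.$$
It is chosen with probability at least $1/N$. Now apply (A.1). ∎

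## B PROOFS FOR WELL-CONDITIONED DATA

The first lemma finds one circuit. The second lets us continue after part of $S$ has been found.

**Lemma B.1.** Under (3.1), a short circuit can be found in polynomial time with probability at least $N^{-O(1)}$.

*Proof.* Condition (3.1) gives $\lambda>1$, so $M\ge d\lambda>d$ and a short circuit exists. If $n$ is below a constant depending on $u$ and $\varepsilon$, find one by exhaustive search. Otherwise run Algorithm 1.

We first check that $|T|\le L^e$ throughout. Before a Grow step we have $e<q$, so $|T|\le n$ and the Test is valid. The weights are at most 1 because $L^p\le n^u\le\Lambda_*$. Their sum is at most
$$L^p\Lambda\operatorname{tr}(P)/\Lambda_*\le L^{p+e}.$$
Thin preserves the bound by Lemma A.1.

Next we count inliers. If $T$ passes its Test, then $\dim(\operatorname{span}T\cap S)\ge|T\cap I|$. Proposition A.3, condition (3.1) and $L^p\gtrsim n^u$ give
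$$\sum_{i\in I}w_i\ge\frac{L^p\lambda}{\Lambda_*}\operatorname{tr}(P\Pi)\gtrsim(1+\varepsilon)\,d^{p/q}\,|T\cap I|.$$
By (A.1), Grow achieves this many inliers whenever $T$ contains one.

The initial point is an inlier with probability at least $1/N$. Every achieved bound is positive, so it leaves at least one inlier for the next step. The algorithm adds $pq$ to $e$ in total and ends with $0\le e<q$. It therefore performs exactly $p$ Thin steps and ends with $e=0$.

With probability at least $N^{-O(1)}$, then, either a circuit is returned or the final set satisfies
$$1\ge|T\cap I|\gtrsim\big((1+\varepsilon)d^{p/q}\big)^q\,d^{-p}=(1+\varepsilon)^q.$$
The second alternative is impossible for large $n$. ∎

Let $S_0\subseteq S$ be spanned by $d_0$ independent inliers. The *projected instance* consists of the nonzero projections of the points onto $S_0^\perp$. Its ambient dimension is $n'=n-d_0$. Its subspace is $S\cap S_0^\perp$, of dimension $d'=d-d_0$. A remaining point is an inlier of the projected instance exactly when it was an inlier before.

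**Lemma B.2.** Under Assumption 1.1, every circuit of at most $n'$ points in the projected instance consists of inliers.

*Proof.* Let $C$ be such a circuit, and let $J$ be the set of $d_0$ inliers spanning $S_0$. In the original space, $C\cup J$ has at most $n$ points and has rank $|C|+d_0-1$. It thus has a unique linear dependency up to scale, and the support of that dependency is a short circuit. Projecting the dependency shows that its support contains $C$. ∎

*Proof of Theorem 3.1.* Start with $S_0=\{0\}$. Search the projected instance for a short circuit by repeating the procedure of Lemma B.1. If one is found, add the corresponding original points to $S_0$ and continue. Otherwise output $S_0$.

By Lemma B.2, $S_0$ stays inside $S$. Its dimension increases at each successful stage. While $S_0\ne S$, the projected instance has points of norm at most 1 and satisfies
$$\lambda'\ge\lambda,\qquad\Lambda'\le\Lambda,\qquad n'\le n,\qquad d'/n'\le\delta.$$
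So (3.1) continues to hold. Polynomially many repetitions reduce the failure probability of each stage to $2^{-N}/n$, and at most $d$ stages are needed to reach $S$.

Finally, (3.2) implies (3.1), because
$$\lambda\ge\frac{\alpha N}{\kappa d}\ge(1+\varepsilon)\,\delta^u\,\frac{\kappa N}{n}\qquad\text{and}\qquad\frac{\kappa N}n\ge\max\{\Lambda,n^u\}.\qquad∎$$

## C PROOFS FOR GENERAL DATA

The *weight* of a system is
$$W=\sum_{i\in X\cap I}|T_i\cap I|.$$
The fragments in a batch are disjoint and contain at most $k\le n$ points in total. If they pass the Test, the sum of their spans is direct, so Scale applies. A normalized level-$\ell$ system therefore satisfies
$$\sum_iP_i\preceq(1+\eta)L^{\ell+1}\,\mathrm{Id},\qquad\sum_{i\in X\cap I}\dim(\operatorname{span}T_i\cap S)\ge W. \tag{C.1}$$

The two key lemmas analyze merging and selection.

**Lemma C.1.** A merging step applied to a level-$\ell$ system returns a short circuit or a level-$(\ell+1)$ system. If the old weight is $W\ge1$, the step achieves a new weight $W'\gtrsim W^2/(dL^\ell)$.

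*Proof.* Suppose all Tests pass. The matrix $(w_{ii'})$ is symmetric. Since $\operatorname{tr}P_i\le L^\ell$, its entries lie in $[0,1]$, and by (C.1) its row sums are at most $L^{\ell+1}$. The rows and columns of dummies vanish. So the new fragments have the required size, and the deletions make them disjoint within each batch.

Fix a root $i$ and a point $i'$. Any other root shares the new batch of $i$ with probability at most $L^{-\ell-2}$. The probability that another fragment of this batch contains $i'$ is thus at most
$$L^{-\ell-2}\sum_{i''}w_{i''i'}\le\frac1L,$$
where we used symmetry to bound the column sum. This event is independent of the sample drawn for $i$. Hence $i'$ ends up in the fragment of $i$ with probability at least $(1-1/L)w_{ii'}$.

Summing over inliers, and using Proposition A.3 with (C.1),
$$\mathbb EW'\ge\frac{1-1/L}{(1+\eta)L^\ell}\sum_{i,i'\in X\cap I}\operatorname{tr}(P_iP_{i'})\gtrsim\frac{W^2}{dL^\ell}.$$
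Now apply (A.1). ∎

**Lemma C.2.** Consider the selection step applied to a level-$(j-1)$ system of weight $W\ge1$. The set it samples has at most $n$ points, and the step achieves $\gtrsim\delta^{1/s}W/d$ inliers in that set.

*Proof.* Suppose normalization finds no circuit. By (C.1), the weights sum to at most $L^j\le n$.

Work in orthonormal coordinates for the scaled inner product. On symmetric matrices, define
$$\Phi(Z)=\sum_{i\in X\cap I}P_iZP_i.$$
This map preserves the semidefinite order. Each map $Z\mapsto P_iZP_i$ is an orthogonal projection for the trace inner product, so $\Phi$ is also self-adjoint with nonnegative spectrum.

Let $c_h=\operatorname{tr}\Phi^h(\mathrm{Id})$, so that $c_0=n$. Then
$$c_s\ \ge\ \langle\Pi,\Phi^s(\Pi)\rangle\ \ge\ d\left(\frac{\langle\Pi,\Phi(\Pi)\rangle}{d}\right)^s\ \ge\ d\,(W/d)^s.$$
The first inequality uses $\mathrm{Id}\succeq\Pi$. The second is Jensen's inequality for the spectral measure of $\Phi$ at the unit vector $\Pi/\sqrt d$. The third uses $\langle\Pi,\Phi(\Pi)\rangle=\sum_{i\in X\cap I}\operatorname{tr}((\Pi P_i)^2)\ge W$, which follows from Proposition A.3 and (C.1).

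In particular $c_0,\dots,c_s$ are positive, and some $h<s$ satisfies $c_{h+1}/c_h\ge\delta^{1/s}W/d$.

Let $v$ range over the products $P_{i_h}\cdots P_{i_1}f$, where $i_1,\dots,i_h\in X\cap I$ and $f$ runs through the normalized basis. Then $\Phi^h(\mathrm{Id})=\sum_vvv^\top$, so
$$c_h=\sum_v\|v\|^2,\qquad c_{h+1}=\sum_v\sum_{i\in X\cap I}\|P_iv\|^2.$$
Some nonzero $v$ therefore satisfies
$$\sum_{i\in X\cap I}\frac{\|P_iv\|^2}{\|v\|^2}\ge\delta^{1/s}\,\frac Wd.$$
The algorithm chooses it, up to scale, with probability at least $1/(sN^s)$. Now apply (A.1). ∎

*Proof of Theorem 3.2.* Since $a\le t+1/j$, condition (3.3) gives $M\ge(1+\varepsilon)d^{\,t+1/j}>d$. A short circuit therefore exists, and exhaustive search finds one when $n$ is bounded. Otherwise run Algorithm 2 with $s=\lceil1/\varepsilon\rceil$. Note that $k\gtrsim n$ and $n^{t-1}kL\le N$.

With probability at least $N^{-O(1)}$, either a circuit is returned before the final Test or all of the following bounds hold.

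The first sample has $\gtrsim Mn^{t-1}kL/N$ inliers, by (A.1). Applying Lemma A.1 $t-1$ times gives $|X|\le kL$ and
$$|X\cap I|\gtrsim\frac MN\,\delta^{1-t}kL.$$

Let $W_\ell$ be the weight at level $\ell$, and put $\rho_\ell=W_\ell/(dL^{\ell+1})$. Since $W_0=|X\cap I|$,
$$\rho_0\gtrsim\frac MN\,\delta^{-t}\ge(1+\varepsilon)\,\delta^{2^{1-j}-\varepsilon}.$$
Lemma C.1 says that $\rho_{\ell+1}\gtrsim\rho_\ell^2$. Because $j$ is fixed,
$$\rho_{j-1}\gtrsim\rho_0^{2^{j-1}}\gtrsim(1+\varepsilon)\,\delta^{1-\varepsilon}.$$

By Lemma C.2, the final sample has at most $n$ points, and the number of inliers in it is
$$\gtrsim\ \delta^{1/s}\,W_{j-1}/d\ =\ \delta^{1/s}\rho_{j-1}k\ \gtrsim\ (1+\varepsilon)\,\delta n\ =\ (1+\varepsilon)d.$$
For large $n$ this exceeds $d$, so the final Test returns a circuit.

Polynomially many repetitions thus find a short circuit with probability at least $1-2^{-N}$. Neither assumption has been used so far. By Assumptions 1.1 and 1.2, the circuit consists of $d+1$ inliers and spans $S$. ∎

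*Proof of Remark 4.* Enlarge $S_0$ in stages, as in the proof of Theorem 3.1, using the circuit search just analyzed. Keep the original $N$ as the bound on the number of points.

The function $z\mapsto(d-z)^{a-1}/(n-z)^a$ is nonincreasing on $[0,d)$, because $(d-z)/(n-z)\le\delta\le1-1/a$. While $S_0\ne S$, the number of inliers in the projected instance is therefore at least
$$Dd'\ \ge\ (1+\varepsilon)\,d'\,\frac{d^{a-1}}{n^a}\,N\ \ge\ (1+\varepsilon)\,(d'/n')^aN.$$
So (3.3) holds at every stage. Lemma B.2 shows that each circuit found enlarges $S_0$ within $S$. ∎

## D RANDOM MATRIX THEOREMS

**Lemma D.1 (Matrix Chernoff bound [22]).** Let $Z_1,Z_2,\dots$ be finitely many independent positive semidefinite $d\times d$ matrices of norm at most $r$. Let $\mu$ be the least eigenvalue of $\sum_i\mathbb EZ_i$. Then the least eigenvalue of $\sum_iZ_i$ is at least $\mu/2$ with probability at least $1-d\,e^{-\mu/(8r)}$.

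**Lemma D.2 (A case of Theorem 4.6.1 in [24]).** Let $G\in\mathbb R^{n\times m}$ have independent mean-zero entries in $[-1,1]$ with common variance $\sigma^2\ge1/3$. Let $V\subseteq\mathbb R^m$ be a fixed subspace and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2}$, every unit vector $y\in V$ satisfies
$$\big|\,\|Gy\|-\sigma\sqrt n\,\big|\le C\big(\sqrt{\dim V}+\tau\big),$$
where $C$ is an absolute constant.
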